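# Pinning a Self-exciting Jump Ornstein–Uhlenbeck Process with a Saturated Control: When the Dam Release Rule Is Optimal

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask for the largest probability with which a control confined to an interval can make a jump Ornstein–Uhlenbeck process, possibly self-exciting, end exactly at a target. We assume that the maximal control reaches or exceeds the target without the help of jumps. For jumps of finite activity, an explicit dam release rule is optimal whenever the jump rate along its switching curve does not exceed the effective reversion rate. In the time-homogeneous, mean-reverting case, this threshold is sharp for every jump distribution with two moments. Without self-excitation, we also find the exact critical capacity for exponential jumps, given by the largest zero of a Laguerre function, and the large-capacity asymptotics for every subordinator with two moments.

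## I. Introduction

### A. Study Background

A stochastic bridge is a process that ends at a prescribed point at a prescribed time. Chen and Georgiou [1] obtained Gaussian bridges from linear-quadratic control. Yoshioka and Yamazaki [2] carried this construction over to an Ornstein–Uhlenbeck (OU) process driven by a subordinator, and to a self-exciting (SE) model of streamflow. Their feedback gain blows up at the terminal time. They left saturation of the control as future work, expecting it to require a numerical approach.

Under saturation, a large jump shortly before the terminal time cannot be removed. It is then natural to ask *how much of the bridge survives*: what is the largest probability of meeting the terminal condition exactly, and which control attains it?

The closest results known to us concern other kinds of noise. Biagini and Žitković [3] characterized the random variables reachable almost surely (a.s.) by a square-integrable drift, in filtrations whose martingales are continuous. Beneš [4] proved bang-bang laws for final-value control of diffusions. Alexander [5] and Clark [6] studied the best chance of hitting a point, or an infinitesimal target, by controlling the speed of a random walk or a diffusion. For jump noise, storage theory computes the emptiness probability of a dam under a *given* release rule, through ballot theorems [7] and duality with ruin [8], [9]. Exponential jumps lead to explicit formulas [10], [11]. We know of no result comparing such a rule with all bounded adapted controls for exact terminal hitting.

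### B. Objective and Contribution

Our candidate is the following *release rule*. Draw the trajectory that arrives at the target under the maximal control and without jumps. Push down as hard as possible above this curve, and follow the curve once it is reached.

It is not evident that the rule is optimal. Going below the curve makes room for a future jump, like a release ahead of a flood, and in the SE model it also lowers the jump rate. On the other hand, only a jump can bring the state back. For initial states on or above the curve, we prove the following.

1. For finite activity, the rule is optimal if the jump rate on the curve is at most the reversion rate corrected for self-excitation. Whatever the jump rate, it is also optimal at a fixed horizon under sufficiently wide symmetric bounds (**Proposition 1**).
2. In the time-homogeneous, mean-reverting case, the same threshold is necessary for optimality at all capacities and horizons, for every jump distribution (**Proposition 2**).
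3. For exponential jumps without self-excitation, we determine exactly the capacities for which the rule is optimal at all horizons (**Proposition 3**).
4. For a general subordinator without self-excitation and $|u|\le K$, the least failure probability is the mean inflow rate divided by $2K$, up to $O(K^{-2})$. The rule achieves this (**Proposition 4**). If the Lévy measure has no atoms, clipping the feedback of [2] instead fails a.s. from all initial states but at most one (**Proposition 5**).

## II. The Saturated Bridge Problem

### A. Controlled Process

Let $r>0$, $p\ge0$ and $\kappa(x):=\max\{1+px,0\}$. Let $\nu\neq0$ be a measure on $(0,\infty)$ with $M_j:=\int z^j\nu(dz)<\infty$ for $j=1,2$. Set
$$\lambda:=\nu((0,\infty)),\qquad R:=r-pM_1 .$$
We assume throughout that $\lambda<\infty$ or $p=0$. As in [2], the state solves
$$dX_t=(-rX_t+u_t)\,dt+\int_0^\infty\!\!\int_0^{\kappa(X_{t-})}z\,M(dz,dw,dt),\quad X_0=x_0, \tag{1}$$
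where $M$ is a Poisson random measure with intensity $\nu(dz)\,dw\,dt$. For $p=0$, the last term is $dL_t$ with a driftless subordinator $L$.

An admissible control takes values in $[a,b]$ and is predictable for the filtration generated by $M$. We call $c:=b-a>0$ the *capacity*. Given a horizon $T$ and a target $\hat x$, we seek
$$P^*:=\sup_u\ \mathbb P(X_T=\hat x). \tag{2}$$

### B. Release Rule

The jump-free trajectory that ends at $\hat x$ under $u\equiv b$ is
$$\gamma(t):=b/r+(\hat x-b/r)e^{r(T-t)} . \tag{3}$$
**We assume throughout that $y_0:=x_0-\gamma(0)\ge0$.** This holds for all large $b$, and also when $x_0=\hat x$ and $b\ge r\hat x$.

Put $Y:=X-\gamma$, $v:=b-u\in[0,c]$, $k(t,y):=\kappa(\gamma(t)+y)$ and $k_0(t):=k(t,0)$. Then
$$dY_t=-(rY_t+v_t)\,dt+\int_0^\infty\!\!\int_0^{k(t,Y_{t-})}z\,M(dz,dw,dt), \tag{4}$$
and the terminal condition reads $Y_T=0$. Every control keeps $Y\ge-c/r$. The release rule is
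$$u^\circ_t:=a\ \text{ if }X_{t-}>\gamma(t),\qquad u^\circ_t:=b\ \text{ otherwise}. \tag{5}$$
The corresponding $Y^\circ\ge0$ is a dam with release rate $c+ry$ at content $y>0$. Define
$$V(t,y):=\mathbb P(Y^\circ_T=0\mid Y^\circ_t=y),\qquad y\ge0 .$$
The rule is optimal when $P^*=V(0,y_0)$. If $p=0$ or $b=r\hat x$, then (4) is time-homogeneous and we write $V(t,y)=\Pi(T-t,y)$.

For $\lambda<\infty$, the process $Y^\circ$ is constructed from jump to jump. For $p=0$ and any $\lambda$, it is given by reflection:
$$e^{rt}Y^\circ_t=S_t+\max\Big\{y_0,\sup_{s\le t}(-S_s)\Big\},\qquad S_t:=\int_0^te^{rs}(dL_s-c\,ds). \tag{6}$$
Indeed, the maximum is absolutely continuous with derivative $ce^{rt}\mathbf 1_{\{Y^\circ_t=0\}}$ a.e. Reversing time in (6) gives the classical duality [9]
$$\Pi(\tau,y)=\mathbb P(E_\tau\cap\{U_\tau\ge y\}), \tag{7}$$
where $U_\tau:=\int_0^\tau e^{r(\tau-s)}(c\,ds-dL_s)$ and $E_\tau:=\{U_s\ge0\text{ for all }s\le\tau\}$.

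## III. Analysis of the Release Rule

### A. Verification

In Sections III-A and III-B, $\lambda<\infty$. The function $V$ is discontinuous, so we verify optimality along paths. Write
$$JW(t,y):=k(t,y)\int\big(W(t,y+z)-W(t,y)\big)\nu(dz),$$
and let $\phi_s(y):=\max\{(y+c/r)e^{-rs}-c/r,\,0\}$ be the flow of $Y^\circ$ between jumps.

**Lemma 1** *The function $V(t,\cdot)$ is nonincreasing and left-continuous, and vanishes above $\bar y:=c(e^{rT}-1)/r$. For $t+h\le T$ and $h,y\ge0$,*
$$V(t,y)=V(t+h,\phi_h(y))+\int_0^hJV(t+s,\phi_s(y))\,ds. \tag{8}$$

**Proof**

Drive two dams $Y,Y'$ started at $y\le y'$ with the same $M$. They stay ordered, because the flow and $k$ are nondecreasing in $y$. The drift is nonincreasing and $k$ is $p$-Lipschitz, so Gronwall's inequality gives $\mathbb E[Y'_T-Y_T]\le e^{pM_1T}(y'-y)$. Thus $Y_T\uparrow Y'_T$ a.s. along any sequence $y\uparrow y'$, and the events $\{Y_T=0\}$ decrease to $\{Y'_T=0\}$. This proves monotonicity and left-continuity. A content above $\bar y$ cannot be drained in time $T$.

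Conditioning on the first jump shows that $s\mapsto V(t+s,\phi_s(y))$ is Lipschitz with derivative $-JV(t+s,\phi_s(y))$ a.e., which is (8). □

Set $\ell(t,y):=V(t,0)-V(t,y)$ for $y\ge0$ and $\ell(t,y):=0$ for $y<0$. This function is nondecreasing in $y$, with values in $[0,1]$. By (8),
$$\frac{d}{dt}V(t,0)=k_0(t)\int\ell(t,z)\,\nu(dz)\quad\text{a.e.} \tag{9}$$

**Lemma 2** *Suppose that a Lipschitz function $D\ge0$ on $[0,T]$ satisfies $D(T)=1$ and, for a.e. $t$ and all $y\in[-c/r,0)$,*
$$D'(t)\ge k_0(t)\int\ell(t,z)\,\nu(dz)+k(t,y)\int_{[-y,\infty)}\big(D(t)-\ell(t,y+z)\big)\nu(dz). \tag{10}$$
*Then the release rule is optimal.*

**Proof**

Let $W(t,y):=V(t,y)$ for $y\ge0$ and $W(t,y):=V(t,0)-D(t)$ for $y<0$. Then $W(T,y)=\mathbf 1_{\{y=0\}}$. We claim that every path $y(\cdot)\ge-c/r$ with $\dot y=-ry-v$ and $v\in[0,c]$ satisfies
$$W(t_2,y(t_2))-W(t_1,y(t_1))+\int_{t_1}^{t_2}JW(s,y(s))\,ds\le0. \tag{11}$$

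Since $e^{rs}y(s)$ is nonincreasing, the path is nonnegative on a possibly empty initial closed interval and negative afterwards. On the negative part, (9) and (10) say that $\partial_tW+JW\le0$. At the transition, $W$ drops by $D\ge0$.

On the nonnegative part, take a partition $(s_i)$. For $s\ge s_i$ we have $y(s)\ge\phi_{s-s_i}(y(s_i))$, so Lemma 1 gives
$$V(s_{i+1},y(s_{i+1}))-V(s_i,y(s_i))\le-\int_{s_i}^{s_{i+1}}JV\big(s,\phi_{s-s_i}(y(s_i))\big)\,ds .$$
As the mesh vanishes, $\phi_{s-s_i}(y(s_i))$ tends to $y(s)$ within $[0,y(s)]$. The function $JV$ is locally bounded and left-continuous in $y$. Summation and dominated convergence prove (11).

For any admissible control, apply (11) between consecutive jumps:
$$\mathbf 1_{\{Y_T=0\}}-V(0,y_0)\le\sum_{t\le T}\big(W(t,Y_t)-W(t,Y_{t-})\big)-\int_0^TJW(t,Y_t)\,dt .$$
The right side has mean zero by the compensation formula, since $W$ is bounded and $\mathbb E\int_0^Tk(t,Y_t)\,dt<\infty$. □

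### B. Optimality

Let $\bar\kappa:=\max_{t\in[0,T]}k_0(t)$, which equals $\kappa(\hat x)$ if $p=0$ or $b\ge r\hat x$. Our threshold condition is
$$\lambda\bar\kappa\le R,\qquad\text{that is,}\qquad\lambda\bar\kappa+pM_1\le r. \tag{12}$$
The key estimate bounds the time-integrated advantage of a lower content.

**Lemma 3** *Let $\Lambda(t):=\exp\big(\lambda\int_t^Tk_0(s)\,ds\big)$. Under (12), the function $H(y):=\int_0^T\Lambda(t)\ell(t,y)\,dt$ is $(1/c)$-Lipschitz on $\mathbb R$.*

**Proof**

For $y\ge0$, define
$$Q(t,y):=k_0(t)\!\int\!\big(\ell(t,y+z)-\ell(t,z)\big)\nu(dz)+\big(k(t,y)-k_0(t)\big)\!\int\!\big(\ell(t,y+z)-\ell(t,y)\big)\nu(dz).$$
All factors are nonnegative. Hence $\bar Q(y):=\int_0^T\Lambda(t)Q(t,y)\,dt$ satisfies
$$\bar Q(y)\le\bar\kappa\int\big(H(y+z)-H(z)\big)\nu(dz)+py\int\big(H(y+z)-H(y)\big)\nu(dz). \tag{13}$$
By (8), (9) and $\Lambda'=-\lambda k_0\Lambda$,
$$\frac d{ds}\Big[\Lambda(t+s)\,\ell(t+s,\phi_s(y))\Big]=-\Lambda(t+s)\,Q(t+s,\phi_s(y)).$$

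Fix $0\le y_1<y_2$, and let $h:=\int_{y_1}^{y_2}(c+ry)^{-1}dy$, so that $\phi_h(y_2)=y_1$. Integrate the last identity, with $y=y_2$, over $0\le s\le\min\{h,T-t\}$ and then over $t$. The boundary terms contribute at most $H(y_1)$ for $t\le T-h$, and at most $h$ for $t>T-h$. The change of variable $y=\phi_s(y_2)$ yields
$$0\le H(y_2)-H(y_1)\le\int_{y_1}^{y_2}\frac{1+\bar Q(y)}{c+ry}\,dy. \tag{14}$$

Since $H$ is bounded, $\bar Q$ is locally bounded. Also, $H$ is constant on $(-\infty,0]$ and on $(\bar y,\infty)$. Its least Lipschitz constant $m$ is therefore finite. Now (12) and (13) give $\bar Q(y)\le rmy$, and (14) gives
$$m\le\max_{0\le y\le\bar y}\frac{1+rmy}{c+ry}.$$
If $m>1/c$, the right side is smaller than $m$. Thus $m\le1/c$. □

**Proposition 1** *Let $\lambda<\infty$ and $y_0\ge0$. The release rule is optimal in each of the following cases.*

*(i) Condition (12) holds.*

*(ii) $[a,b]=[-K,K]$ and $K$ is sufficiently large, all other data being fixed.*

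**Proof**

Define
$$g(t):=k_0(t)\int\ell(t,z)\,\nu(dz)-k(t,-c/r)\int\ell(t,z-c/r)\,\nu(dz)\ \ge0,$$
$$D(t):=\Lambda(t)^{-1}\Big(1-\int_t^T\Lambda(s)g(s)\,ds\Big).$$
Then $D(T)=1$ and $D'=\lambda k_0D+g$. Suppose that
$$\int_0^T\Lambda(t)g(t)\,dt\le1. \tag{15}$$
Then $D\ge0$. As $k$ and $\ell$ are nondecreasing in $y$, the right side of (10) is at most $\lambda k_0D+g$, and Lemma 2 applies. It remains to prove (15).

(i) Since $0\le k_0(t)-k(t,-c/r)\le pc/r$, Lemma 3 gives
$$\int_0^T\Lambda g\,dt\le\bar\kappa\int\big(H(z)-H(z-c/r)\big)\nu(dz)+\frac{pc}r\int H(z-c/r)\,\nu(dz)\le\frac{\lambda\bar\kappa+pM_1}r\le1 .$$

(ii) For large $K$ we have $\bar\kappa=\kappa(\hat x)$. By (9), the left side of (15) is at most $e^{\lambda\bar\kappa T}(1-V(0,0))$. Start $Y^\circ$ at zero. Since $k(t,y)\le\bar\kappa+py$, its mean is bounded on $[0,T]$ uniformly in $K$. Failure requires either $Y^\circ_{T-\varepsilon}>c\varepsilon$ or a jump after $T-\varepsilon$. Hence $1-V(0,0)\le C/(c\varepsilon)+C\varepsilon$, which tends to zero with $\varepsilon=c^{-1/2}$. □

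**Remark 1** The compound Poisson experiment in [2] has $\lambda=0.04$, $M_1=0.0008$, $r=10$, $p\in\{0,2\}$ and $x_0=\hat x=0$. Proposition 1(i) solves (2) for this model at every horizon and for all bounds $a<b$ with $b\ge0$.

### C. Sharpness of the Threshold

In this subsection, $R>0$, $y_0=0$, and either $p=0$ or $b=r\hat x$. We allow $\lambda=\infty$ when $p=0$. Put $\kappa_0:=\kappa(\hat x)$ and suppose that $\lambda\kappa_0>R$.

For $0<y<y'$, let $Y\le Y'$ be the coupled dams started at $y$ and $y'$. Define
$$m_\tau(f):=e^{R\tau}\,\mathbb E\int_{Y_\tau}^{Y'_\tau}f(x)\,dx,\qquad N(\tau):=m_\tau(1),\qquad\delta(\tau):=\Pi(\tau,y)-\Pi(\tau,y').$$
Let $f\in C^1[0,\infty)$ have a bounded derivative, and let $F'=f$. The generator of the dam maps $F$ to $\mathcal GF+cf(0)\mathbf 1_{\{0\}}$, where
$$\mathcal GF(x):=-(c+rx)f(x)+(\kappa_0+px)\int\big(F(x+z)-F(x)\big)\nu(dz).$$
Differentiation gives $(\mathcal GF)'=\mathcal Af-Rf$, with
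$$\mathcal Af(x):=-(c+rx)f'(x)+(\kappa_0+px)\!\int\!\big(f(x+z)-f(x)\big)\nu(dz)+p\!\int\!\!\int_0^z\!\big(f(x+s)-f(x)\big)ds\,\nu(dz).$$
Dynkin's formula, justified by $M_2<\infty$, therefore yields
$$\frac d{d\tau}m_\tau(f)=m_\tau(\mathcal Af)-cf(0)e^{R\tau}\delta(\tau)\quad\text{a.e.} \tag{16}$$

**Lemma 4** *Suppose that there is $\varepsilon\in(0,\lambda\kappa_0-R)$ such that $\inf_{\tau\ge0}e^{\varepsilon\tau}N(\tau)>0$ for all $0<y<y'$. Then the release rule fails to be optimal for arbitrarily large horizons $T$.*

**Proof**

Firstly, we show that $N(\tau)\to0$. With $\Phi(\theta):=\int(1-e^{-\theta z})\nu(dz)$, we have
$$\mathcal Ax=-c-Rx+\kappa_0M_1+pM_2/2,\qquad\mathcal A(1-e^{-\theta x})\le e^{-\theta x}\big(-c\theta+\kappa_0\Phi(\theta)+pM_1\big).$$
Here $\Phi(\theta)=o(\theta)$ as $\theta\to\infty$. Taking $\theta$ and then $C$ large, we obtain $\mathcal Af\le-1$ for $f(x)=x+C(1-e^{-\theta x})$. By (16), $\int_0^\infty N\,d\tau\le m_0(f)$. Applying (16) to $f=1$ now shows that $N$ decreases to zero and that
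$$N(\tau)=c\int_\tau^\infty e^{Rs}\delta(s)\,ds. \tag{17}$$

Secondly, we construct a competitor $\tilde Y$. Choose $h>0$ so small that $\kappa_0>pch$ and $\nu((che^{rh},\infty))>0$. Use $v=c$ on $[0,h]$ and the feedback (5) afterwards. Then $\tilde Y\le Y^\circ$ at all times.

On $[0,h]$, the process $e^{rt}(Y^\circ_t-\tilde Y_t)$ is nondecreasing, and it becomes positive at once. For $\lambda=\infty$, this follows from (6) and $L_t=o(t)$ [12, Theorem 43.20]. Also, $\tilde Y\ge-ch$, and one jump larger than $che^{rh}$ makes $\tilde Y_h>0$. We can therefore choose $0<y<y'$ with
$$q:=\mathbb P(0<\tilde Y_h\le y,\ Y^\circ_h\ge y')>0 .$$
By the Markov property, $\mathbb P(\tilde Y_T=0<Y^\circ_T)\ge q\,\delta(T-h)$.

Conversely, $\tilde Y_T\ne0=Y^\circ_T$ forces $\tilde Y<0$ on all of $[h,T]$. There $\tilde Y_t\ge-\eta_t$, where $\eta_t:=che^{-r(t-h)}$. Thus $M$ has no atom with $t\in(h,T]$, $z>\eta_t$ and $w<\kappa_0-p\eta_t$. This event has probability $O(e^{-\beta T})$ for every $\beta<\lambda\kappa_0$. Consequently,
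$$P^*-\Pi(T,0)\ge q\,\delta(T-h)-O(e^{-\beta T}).$$

Finally, take $\beta\in(R+\varepsilon,\lambda\kappa_0)$. If the rule were optimal for all large $T$, then $\delta(\tau)=O(e^{-\beta\tau})$. By (17), $N(\tau)=O(e^{-(\beta-R)\tau})$, contrary to the hypothesis. □

**Proposition 2** *Let $R>0$ and $y_0=0$, and let $p=0$ or $b=r\hat x$. The release rule is optimal for all capacities and all horizons if and only if*
$$\lambda\kappa(\hat x)\le R .$$
*If this inequality fails, then for every sufficiently small $c$ there are arbitrarily large horizons at which the rule is not optimal. If $\lambda=\infty$, this is so for every $c$.*

**Proof**

Sufficiency is Proposition 1(i). For the converse, it is enough to find $\varepsilon\in(0,\lambda\kappa_0-R)$ and a test function for (16) with $f(0)=0$, $0<f\le1$ on $(0,\infty)$ and $\mathcal Af\ge-\varepsilon f$. Indeed, (16) then gives $N(\tau)\ge m_\tau(f)\ge e^{-\varepsilon\tau}m_0(f)$, and Lemma 4 applies.

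If $\lambda=\infty$, take $f(x)=x^2/(1+x^2)$. Then $\mathcal Af$ is bounded, continuous and positive at zero, so some finite $\varepsilon$ works.

If $\lambda<\infty$, fix $\varepsilon\in(0,\lambda\kappa_0-R)$ and $\sigma>0$ with $r\sigma<\lambda\kappa_0$. The increasing function $f(x)=1-(c/(c+rx))^\sigma$ satisfies
$$\mathcal Af(x)\ge(1-f(x))\big(\kappa_0I(c+rx)-r\sigma\big),\qquad I(s):=\int\Big(1-\Big(\frac s{s+rz}\Big)^{\sigma}\Big)\nu(dz).$$
Since $I(s)\uparrow\lambda$ as $s\downarrow0$, there is $s_0>0$, independent of $c$, such that $\mathcal Af(x)\ge0$ when $c+rx\le s_0$. Elsewhere, $1-f\le(c/s_0)^\sigma$, so $r\sigma(1-f)\le\varepsilon f$ once $c$ is small. □

## IV. The Case without Self-excitation

In this section, $p=0$.

### A. Exponential Jumps

Let $\nu(dz)=\lambda\mu e^{-\mu z}dz$ and $\alpha:=\lambda/r$. If $\alpha\le1$, set $c^*:=0$.

If $\alpha>1$, let $f=f_\alpha:=\Psi(1-\alpha,2,\cdot)$ be Tricomi's confluent hypergeometric function [13, Chapter 13]. It solves
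$$xf''+(2-x)f'+(\alpha-1)f=0,\qquad f(x)\sim x^{\alpha-1}\quad(x\to\infty).$$
It is continuous in $\alpha$, and $f'$ grows at most polynomially. For integer $\alpha$, it is a multiple of the Laguerre polynomial $L^{(1)}_{\alpha-1}$.

Put $G(x):=xf(x)$. The equation reads $(x^2e^{-x}f')'=-(\alpha-1)xe^{-x}f$, or equivalently $(e^{-x}G')'=-\alpha e^{-x}f$. Integration gives
$$x^2e^{-x}f'(x)=(\alpha-1)\int_x^\infty se^{-s}f(s)\,ds,\qquad G'(x)=\alpha\int_0^\infty e^{-s}f(x+s)\,ds. \tag{18}$$
If $f$ were positive on $(0,\infty)$, the first identity would give $f'\ge Cx^{-2}$ near zero, hence $f(0+)=-\infty$. Thus $f$ has a largest positive zero $\xi_\alpha$. By (18), $f'>0$ on $[\xi_\alpha,\infty)$, and $G'$ is positive and increasing there. Set
$$c^*:=r\xi_\alpha/\mu .$$

**Proposition 3** *Let $p=0$ and let the jumps be exponential. If $c\ge c^*$, the release rule is optimal for all $T$ and all $y_0\ge0$. If $c<c^*$ and $y_0=0$, it fails to be optimal for arbitrarily large $T$.*

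**Proof**

By Proposition 1, we may assume $\alpha>1$.

Let $c\ge c^*$ and $\xi:=\xi_\alpha$. For $y\ge0$, define
$$\chi(y):=e^{-\mu y}\,G'(\xi+\mu y)/G'(\xi)\ \ge e^{-\mu y}.$$
Using $G''-G'=-\alpha f$ and $G(\xi)=0$, we obtain
$$-(c^*+ry)\chi'(y)=\lambda e^{-\mu y}\,\frac{G(\xi+\mu y)}{G'(\xi)}=\int_0^y\chi(y-z)\,\nu(dz).$$
In particular $\chi'\le0$, so $(c+ry)\chi'(y)+\int_0^y\chi(y-z)\nu(dz)\le0$. Hence $e^{\lambda\tau}\chi(U_\tau)\mathbf 1_{E_\tau}$ is a supermartingale started at $1$. By (7), with $\tau=T-t$,
$$j(t):=\int_0^\infty\ell(t,z)\mu e^{-\mu z}dz=\mathbb E\big[e^{-\mu U_\tau};E_\tau\big]\le e^{-\lambda(T-t)}=:D(t).$$
The right side of (10) equals $\lambda j+\lambda e^{\mu y}(D-j)$, which is at most $\lambda D=D'$. Lemma 2 gives optimality.

Now let $c<c^*$. Since $f_\alpha$ changes sign at $\xi_\alpha$, there is $\alpha'\in(1,\alpha)$ with $\xi':=\xi_{\alpha'}>\mu c/r$. Let $dZ=-rZ\,dt+\mu\,dL$ with $Z_0=\mu c/r+\mu y$. By (6),
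$$N(\tau)\ge(y'-y)\,\mathbb P\big(Z_s\ge\mu c/r\text{ for all }s\le\tau\big). \tag{19}$$
Take $f=f_{\alpha'}$. It increases on $[\xi',\infty)$ and $\lambda>\alpha'r$, so (18) for $\alpha'$ gives
$$-rxf'(x)+\lambda\int_0^\infty\big(f(x+s)-f(x)\big)e^{-s}ds\ge-(\alpha'-1)rf(x),\qquad x\ge\xi'.$$

Start $Z$ for the moment at $\xi'+1$, and let $\zeta$ be its hitting time of $\xi'$. As $Z$ has no negative jumps and $f(\xi')=0$, Dynkin's formula yields
$$\mathbb E[f(Z_\tau);\zeta>\tau]\ge e^{-(\alpha'-1)r\tau}f(\xi'+1).$$
Every moment of $Z_\tau$ is bounded uniformly in $\tau$. For any fixed $\varepsilon\in((\alpha'-1)r,\lambda-r)$, Hölder's inequality therefore gives $\mathbb P(\zeta>\tau)\ge Ce^{-\varepsilon\tau}$ with $C>0$.

From any $Z_0>\mu c/r$, the first jump carries $Z$ above $\xi'+1$ before it reaches $\mu c/r$ with positive probability. By monotonicity in the starting point, (19) gives $N(\tau)\ge C'e^{-\varepsilon\tau}$ with $C'>0$. Lemma 4 completes the proof. □

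**Remark 2** We have $c^*=2r/\mu$ for $\lambda=2r$ and $c^*=(3+\sqrt3)r/\mu$ for $\lambda=3r$. The largest zero of $L_n^{(1)}$ is asymptotic to $4n$, so $c^*/M_1\to4$ as $\alpha\to\infty$ through the integers.

For $\lambda=r$, Dynkin's formula gives $j(t)=e^{-(\mu c+r)(T-t)}$. With $y_0=0$, (9) then yields
$$P^*=\frac{\mu c+re^{-(\mu c+r)T}}{\mu c+r}.$$
The right side is a known survival probability (see [10]). Our result is that no admissible control exceeds it.

### B. General Subordinators

For infinite activity, Proposition 2 rules out optimality at all horizons. The loss is nevertheless of second order at large capacity. The upper bound below adapts the antichain arguments of Erdős [14] and Lubell [15].

**Proposition 4** *Let $p=0$ and $\rho:=\int\min\{T,\,r^{-1}\log(1+rz/c)\}\,\nu(dz)$. Then*
$$P^*\le\max_{n\ge0}e^{-\rho}\rho^n/n!<1. \tag{20}$$
*If $[a,b]=[-K,K]$ and $K\to\infty$ with the other data fixed, then both $P^*$ and $V(0,y_0)$ equal*
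$$1-\frac{M_1}{2K}+O(K^{-2}).$$

**Proof**

The set
$$\Gamma:=\{(z,w,t):w\le1,\ t<T,\ z>c(e^{r(T-t)}-1)/r\}$$
has intensity $\rho$. Let $M^{(n)}$ consist of the atoms of $M$ outside $\Gamma$ and the first $n$ terms of an independent i.i.d. sequence with the normalized intensity on $\Gamma$. The law of $M$ is the Poisson$(\rho)$ mixture of the laws of $M^{(n)}$.

Fix a control and $n<n'$. Let $(z,w,t)$ be the earliest atom of $M^{(n')}-M^{(n)}$. The control acts identically on the two configurations up to time $t$, so
$$X_T(M^{(n')})-X_T(M^{(n)})\ge ze^{-r(T-t)}-c\big(1-e^{-r(T-t)}\big)/r>0 .$$
The events $\{X_T(M^{(n)})=\hat x\}$ are thus disjoint, which proves (20). Since $M_2<\infty$, we have $\rho=M_1/c+O(c^{-2})$. For $\rho\le1$ the maximum in (20) is $e^{-\rho}$, which gives the asymptotic upper bound.

For the lower bound, start $Y^\circ$ at zero. By (4),
$$0\le\mathbb EY^\circ_\tau\le M_1\tau-c\int_0^\tau\big(1-\Pi(s,0)\big)ds.$$
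The function $\Pi(s,0)=\mathbb P(E_s)$ is nonincreasing, so letting $\tau\to\infty$ gives $\Pi(T,0)\ge1-M_1/c$. With $c=2K$,
$$U_T-y_0\ge K(e^{rT}-1)/r-x_0+\hat xe^{rT}-e^{rT}L_T .$$
By (7) and Chebyshev's inequality,
$$V(0,y_0)\ge\Pi(T,0)-\mathbb P(U_T<y_0)\ge1-M_1/(2K)-O(K^{-2}).$$
□

### C. Comparison with the Clipped Energy-optimal Bridge

With $\tau=T-t$, the feedback of [2, (12), (15), (16)] is
$$u^{\rm LQ}(t,x)=\frac{r\hat x-re^{-r\tau}x-M_1(1-e^{-r\tau})}{\sinh(r\tau)}. \tag{21}$$
The obvious way to respect the bounds is to project (21) onto $[a,b]$. This destroys the bridge at every capacity, because the feedback keeps making room for a mean inflow that does not arrive in the last instants.

**Proposition 5** *Let $p=0$ and let $\nu$ have no atoms. Under the projection of (21) onto $[a,b]$, we have $\mathbb P(X_T=\hat x)=0$ for all $x_0$, with at most one exception.*

The proof is given in the appendix.

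## V. Conclusion

We replaced the terminal constraint of the jump OU bridge by the problem of meeting it with maximal probability under saturation. For initial states on or above the switching curve, the release rule solves this problem under (12). In the time-homogeneous, mean-reverting case, that condition cannot be weakened uniformly in the capacity and the horizon.

Three cases remain open. We have not identified the optimal control where the release rule fails, nor treated initial states below the curve. Self-excitation combined with infinite activity, which includes the calibrated river model of [2], is also outside our results.

## Appendix: Proof of Proposition 5

A driftless subordinator satisfies $L_s=o(s)$ a.s. as $s\downarrow0$ [12, Theorem 43.20]. By time reversal, $L_T-L_t=o(\tau)$ a.s. On $\{X_T=\hat x\}$, variation of constants in (1) turns (21) into
$$u^{\rm LQ}(t,X_t)=\frac r{\sinh(r\tau)}\int_t^Te^{-r(T-s)}\big((u_s-M_1)\,ds+dL_s\big)=\frac1\tau\int_t^Tu_s\,ds-M_1+o(1).$$
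Hence $\bar u:=\limsup_{t\uparrow T}u_t$ satisfies $\bar u\le\max\{a,\bar u-M_1\}$, which forces $\bar u=a$. The unclipped feedback then tends to $a-M_1<a$. Thus success requires $u\equiv a$ on some interval $(t,T)$ with $t$ rational.

Suppose that $\lambda=\infty$. The variable $\int_t^Te^{-r(T-s)}dL_s$ is independent of $X_t$. It is infinitely divisible with infinite Lévy measure, so it has no atoms [12, Theorem 27.4]. A union over rational $t$ shows that success has probability zero.

Suppose that $\lambda<\infty$. There are no jumps near $T$, so a successful path coincides near $T$ with the jump-free trajectory ending at $\hat x$ under $u\equiv a$. The closed-loop drift is Lipschitz in $x$, uniformly on compact subsets of $[0,T)$. Therefore at most one jump-free closed-loop solution $x^\dagger$ on $[0,T)$ has this ending.

A successful path must start at $x^\dagger(0)$ or have a jump that lands exactly on $x^\dagger$. Since $\nu$ has no atoms, the compensation formula gives the latter event probability zero. □
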